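# Cohort Ladder: A Near-Quadratic Saving from Logarithmically Many Proximal Rounds per Cohort in Federated Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, a sampled cohort usually serves for one communication round. Yi et al. (2024) observed experimentally that keeping it longer can lower the total number of rounds. We prove such a saving under plain uniform sampling for strongly monotone equations, which include strongly convex–strongly concave min-max problems. In our model, each client evaluates one exact resolvent (proximal step) per round.

Let $N=\sigma^2/(\mu^2\varepsilon)$, where $\mu$ is the clients' strong monotonicity constant, $\sigma^2$ their variance at the solution, and $\varepsilon$ the target mean squared error. With one round per cohort, every randomized method needs $\Omega(N)$ rounds in high dimension, whatever the cohort size $C$. For min-max problems it needs $\Omega(N/\log N)$. With $O(\log N)$ rounds per cohort, a new method, Ladder, needs $O((N^{(1+\delta)/2}+N/C)\log N)$ rounds for any fixed $\delta>0$. This nearly matches a lower bound of $\Omega(\sqrt N+N/C)$ for all methods in the model. Ladder raises the local stepsize geometrically during a cohort's stay, and we prove that large stepsize growth is necessary for such a saving with short stays.

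## 1 Introduction

Cross-device federated learning (FL) trains a model on many clients that are available briefly and keep no state between visits. The server works with a random *cohort*, dismisses it, and draws another. If it uses $T$ cohorts for $K$ rounds each, the total communication cost is $TK$.

Yi et al. (2024) asked whether $K>1$ can reduce $TK$. Their experiments say that it can. Their theory bounds the number of outer iterations of a stochastic proximal point method, so it does not exclude an equally good method with $K=1$. A proof of benefit requires a lower bound against all such methods.

We study this question for the problem

$$\text{find } x_\star\in\mathbb R^d \text{ such that } \bar A(x_\star)=0,\qquad \bar A:=\frac1n\sum_{i=1}^nA_i. \tag{1}$$

Minimization is the case $A_i=\nabla f_i$. The min-max problem $\min_u\max_v\frac1n\sum_if_i(u,v)$ is the case $A_i=(\nabla_uf_i,-\nabla_vf_i)$.

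For minimization, a server with very large fresh cohorts can apply Nesterov's method to the clients' Moreau envelopes (see Arjevani and Shamir, 2015). General operators admit no such square-root acceleration from evaluations alone (Park and Ryu, 2022). The accelerated federated methods that we know of for (1) instead keep a dual variable for each client throughout training. Problem (1) is therefore a natural test of how long a cohort must stay.

Our *contributions* are the following. They concern uniform sampling, strongly monotone clients, and one exact resolvent call per client per round. The lower bounds take $n$ and $d$ large.

- **Keeping a cohort provably helps.** With $K=1$, the optimal cost is $\Theta(N)$ for every cohort size. With $K$ unrestricted and $C\ge N$, it is $\Theta(\sqrt N)$. The separation holds for min-max problems up to a logarithmic factor.

- **A logarithmic stay gives almost the whole saving.** Ladder has $K=O(\log N)$, and its cost is within an arbitrarily small power of $N$ of the optimum for every $C$. It compresses the dual history into $O(\log N)$ public vectors, from which a new client rebuilds its own dual variable.

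- **The saving requires growing stepsizes.** If a client's stepsize grows by at most a factor $\rho$ during its stay, then $T=\Omega(N/(\rho K^2))$. Ladder nearly matches this dependence on $\rho$ when $\rho\le\min\{C,\sqrt N\}$.

The resource behind these results is the number of resolvent calls per client. Ladder's $K$ rounds can be merged into one round with $K$ downloaded vectors and $K$ local calls. It therefore also accelerates stateless clients that are contacted only once, and our separation does not apply to rounds with unrestricted local work.

## 2 Method

For a family $g=(g_1,\dots,g_n)$ of vectors, write $\bar g=\frac1n\sum_ig_i$ and $\|g\|^2=\frac1n\sum_i\|g_i\|^2$. Inner products of families are averaged in the same way.

**Assumption 1.** Each $A_i:\mathbb R^d\to\mathbb R^d$ is continuous and $\mu$-strongly monotone:
$$\langle A_i(x)-A_i(y),x-y\rangle\ge\mu\|x-y\|^2 .$$

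**Assumption 2.** The solution of (1) satisfies $\frac1n\sum_i\|A_i(x_\star)\|^2\le\sigma^2$.

These are the operator versions of the setting of Yi et al. No Lipschitz constant is assumed. We seek $\hat x$ with $\mathbb E\|\hat x-x_\star\|^2\le\varepsilon$, and suppose that $N:=\sigma^2/(\mu^2\varepsilon)\ge2$.

### 2.1 Sampling and Communication Model

A *call* to client $i$ at a point $p$ with stepsize $\lambda\ge0$ returns
$$y=(I+\lambda A_i)^{-1}(p)\quad\text{and}\quad A_i(y).$$
For $A_i=\nabla f_i$, this is a proximal step. We also allow $\lambda=\infty$, which returns the zero of $A_i$.

A *method* uses $T$ cohorts in sequence. Each consists of $C$ independent uniform draws from $[n]$ and stays for at most $K$ rounds. In a round, each member makes one call. Points and stepsizes may differ between members, and may be arbitrary randomized functions of all answers from earlier rounds. The output may be any function of all answers.

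A method has *growth* $\rho\ge1$ if $\lambda'\le\rho\lambda$ whenever a member uses $\lambda'$ at some time after $\lambda$ during its stay. Every method with $K=1$ has growth $1$.

Our algorithms use less than this model permits. In a round, they broadcast one vector and $O(1)$ scalars, and collect at most one cohort average.

### 2.2 Core Algorithm

The Yosida approximation of an operator $M$ is $M^\lambda=(I-(I+\lambda M)^{-1})/\lambda$. Let $M_1,\dots,M_n$ be maximal monotone operators, which will be multiples of the $A_i$. For a scale $k>0$, a point $y$ and a family $h$, define the family
$$G_k(y,h)_i:=M_i^{1/k}(y+h_i/k).$$
Client $i$ computes its entry from $y$ and $h_i$ with one call. This is the dual update of the method of multipliers.

The idea is that many dual updates at scale $k/r$ can be replaced by one update at scale $k$. That update is described by a single public vector $y$. Repeating the replacement at every scale keeps the description short.

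Fix an integer $r\ge64$ and put
$$\theta=\frac1{4r},\qquad \ell=1+\lceil4r\ln(4r)\rceil,\qquad \delta=\log_r\ell-1 .$$
Then $\ell\le r^2/2$ and $0<\delta<1$. Moreover, $\delta\to0$ as $r\to\infty$.

> **Algorithm 1.** $\mathrm{Ladder}_j(k,z,h,y_0,g_0)$. Here $z,y_0$ are vectors and $h,g_0$ are families.
>
> **If $j=0$:** set $\gamma=\theta^2/(6\max\{k,1\}^2)$ and $S=\lceil2/(\gamma\theta^2)\rceil$. For $s=0,\dots,S-1$:
> 1. Let $\hat\Delta_s$ be the average of $G_k(y_s,h)-g_0$ over a fresh cohort.
> 2. Set $y_{s+1}=y_s-\gamma(y_s-z+k\hat\Delta_s)$.
>
> Return a uniformly random one of $y_0,\dots,y_{S-1}$.
>
> **If $j\ge1$:** for $s=0,\dots,\ell-1$:
> 1. Let $\hat\Delta_s$ be the average of $g_s-g_0$ over $\lceil(128r^2k)^2/C\rceil$ fresh cohorts.
> 2. Set $z_s=\frac1rz+(1-\frac1r)y_s-\frac kr\hat\Delta_s$ and $h_s=\frac1rh+(1-\frac1r)g_s$.
> 3. Set $y_{s+1}=\mathrm{Ladder}_{j-1}(k/r,z_s,h_s,y_s,g_s)$ and $g_{s+1}=G_{k/r}(y_{s+1},h_s)$.
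>
> Return $y_\ell$.

The families are never stored. For each unfinished invocation with $j\ge1$, the server keeps the vectors $y_1,\dots,y_s$, where $s\le\ell-1$. A new client receives these vectors, outermost invocation first. It recomputes its own entries by steps 2 and 3, using one call per vector.

The full method has a depth parameter $J\ge0$. Let $x_0$ be the average of the first cohort's own zeros. For $t=1,\dots,\lceil\log_4N\rceil$, set
$$k_t=2^{t+3},\qquad M_i=\frac{16}{\mu k_t}A_i,\qquad J_t=\min\{J,\lceil\log_rk_t\rceil\},$$
$$x_t=\mathrm{Ladder}_{J_t}(k_t,x_{t-1},0,x_{t-1},0).$$

**Theorem 1 (Convergence of Ladder).** Let Assumptions 1 and 2 hold, and put $\rho=r^J$. For every $C\ge1$, Ladder has growth $\rho$, keeps each cohort for at most $K=\ell J+1$ rounds, and reaches mean squared error $\varepsilon$ using
$$T=O_r\!\left(\frac N{\rho^{1-\delta}}+N^{(1+\delta)/2}+\frac NC\right)$$
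cohorts. The implied constant depends only on $r$.

**Theorem interpretation.** The first term decays exponentially in the length of the stay. The second is close to the number of rounds needed even by cohorts that never leave. The third is the number of cohorts needed for statistical reasons.

**Total communication cost.** Taking $J=\lceil\log_r\sqrt N\rceil$ gives
$$K=O_r(\log N),\qquad TK=O_r\big((N^{(1+\delta)/2}+N/C)\log N\big).$$

**Cocoercive clients.** The same routine gives an accelerated rate when only the average operator is strongly monotone.

**Theorem 2.** Suppose that $\bar A$ is $\mu$-strongly monotone, Assumption 2 holds, and each $A_i$ satisfies
$$\langle A_i(x)-A_i(y),x-y\rangle\ge\tfrac1L\|A_i(x)-A_i(y)\|^2 .$$
Let $\kappa=L/\mu$ and $\|x_0-x_\star\|\le R_0$. A restarted version of Algorithm 1 reaches mean squared error $\varepsilon$ with $K=O_r(\log2\kappa)$ and
$$T=O_r\!\left(\Big(\kappa^{(1+\delta)/2}+\frac\kappa C\Big)\log\Big(e+\frac{\kappa R_0^2}\varepsilon\Big)+\frac NC\right).$$

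### 2.3 Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Fix $T,K,C,\rho\ge1$ and $\mu,\sigma>0$. In each case below there are $n$ and $d$ such that every randomized method of the stated kind has
$$\mathbb E\|\hat x-x_\star\|^2\ge c\,\frac{\sigma^2}{\mu^2}\,\mathcal E$$
on some instance with Lipschitz operators satisfying Assumptions 1 and 2.

- **(a)** For methods with growth $\rho$: $\ \mathcal E=1/(\rho TK^2)$.
- **(b)** For methods with growth $\rho$, with the instance required to be a strongly convex–strongly concave min-max problem: $\ \mathcal E=1/(\rho TK^3\log(2TK))$.
- **(c)** For all methods: $\ \mathcal E=1/(TK)^2$.
- **(d)** For all methods: $\ \mathcal E=1/(TC)$.

Parts (a) and (b) are the new bounds. For $K=1$ they cover every method in the model. Parts (c) and (d) are versions of familiar bounds.

**Idea of the construction.** All clients share a chain of hidden directions that determines $x_\star$. Each also has a short private chain, which enters its operator through a partial inverse. A call with stepsize $\lambda$ then acts with step $\lambda$ on the shared chain and with step proportional to $1/\lambda$ on the private one. A small stepsize advances the shared chain slowly. A large stepsize is stopped by the private chain, which every new client must traverse from the start.

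A standard ADMM-type baseline shows that (a) is tight for $\rho=1$, and that (c) is tight for large cohorts.

**Proposition 4.** Under Assumptions 1 and 2, there is a method with growth $1$ such that
$$\mathbb E\|x_T-x_\star\|^2\le\frac{\sigma^2}{\mu^2T}\left(\frac1C+\frac2{K(K+1)}\right).$$

## 3 Choosing the Number of Rounds per Cohort

The table gives the resulting worst-case costs for (1) under Assumptions 1 and 2.

| Methods | Total cost $TK$ |
|---|---|
| Best with $K=1$ | $\Theta(N)$ |
| Best with growth $1$ and a given $K$ | $\Theta(K+N/K+NK/C)$ |
| Ladder with $K=O_r(\log N)$ | $O_r((N^{(1+\delta)/2}+N/C)\log N)$ |
| Any method | $\Omega(\sqrt N+N/C)$ |

**Nonincreasing stepsizes.** The second row is U-shaped in $K$, with its minimum at $K\asymp\sqrt{\min\{C,N\}}$. For $C=\sqrt N$, one round per cohort costs order $N$, and the best method with nonincreasing stepsizes costs order $N^{3/4}$. Ladder brings the exponent arbitrarily close to $1/2$.

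**Growth is necessary for short stays.** By Theorem 3(a), a method with $K=N^{o(1)}$ and $TK\le N^{1-a}$ must have growth at least $N^{a-o(1)}$.

**An exponential law.** Call a method *gradual* if each stepsize of a member is at most $64$ times its previous one. Suppose that $C\ge\sqrt N$ and $K\le\log_2N$. Then the least number $T^\star$ of cohorts needed by a gradual method satisfies
$$c_1N\,2^{-8K}\le T^\star\le c_2N\,2^{-c_3K}$$
for absolute constants $c_1,c_2,c_3>0$.

The lower bound is Theorem 3(a) with $\rho=64^K$. The upper bound is Theorem 1 with $r=64$ and $J=\lfloor(K-1)/\ell\rfloor$. Its first term dominates because $r^J\le\sqrt N$. Ladder becomes gradual if a client makes one dummy call at each level that has no stored vector.

## 4 Conclusion

For strongly monotone problems with one resolvent call per round, keeping a sufficiently large uniform cohort gives a quadratic saving in communication. A logarithmic stay recovers almost all of it.

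Theorem 3(a) and (b) do not cover $K\ge2$ with unbounded growth, such as an operator evaluation followed by a large resolvent step. Whether a constant $K$ can then give a polynomial saving remains open. It is also open whether the loss $N^{\delta/2}$ can be removed with a logarithmic stay. Ladder's constants are large, and we make no claim about its practical performance.

## Appendix A Related Work

### A.1 Cross-Device Federated Learning

The question of cohort reuse and the cost $TK$ come from Yi et al. (2024). Mime (Karimireddy et al., 2020) avoids client state by recomputing a control variate at one public point. Ladder can be viewed as a multiscale extension of that device. Novoselov et al. (2026b) study a related resource, the reuse of samples by workers, for minimization under interpolation.

### A.2 Federated Variational Inequalities

Zhang et al. (2024) extend ProxSkip (Mishchenko et al., 2022) to variational inequalities. They obtain a square-root dependence on the cocoercive condition number, using full participation and stored control variates. Theorem 2 approaches that dependence with sampled, stateless clients and exact local resolvents. Novoselov et al. (2026a) and Dvinskikh et al. (2026) give complexity bounds for federated variational inequalities accessed through stochastic operator evaluations.

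### A.3 Proximal Methods and Lower Bounds

The primal–dual operator below is that of the proximal method of multipliers (Rockafellar, 1976). Nested proximal loops appear in Lin et al. (2015), recursive regularization in Allen-Zhu (2018), and nested variance reduction in Zhou et al. (2018). Our addition is the compression step in Lemma 5 and its recursive use to eliminate client state. Proposition 4 uses the varying-stepsize idea of Chambolle and Pock (2011) and Davis and Yin (2017), and we claim no novelty for it.

Chains of hidden directions go back to Nemirovski and Yudin (1983). Arjevani and Shamir (2015) and Woodworth and Srebro (2016) prove bounds of type (c), and the random-rotation argument follows the latter. Park and Ryu (2022) treat a single fixed-point map. The partial inverse is due to Spingarn (1983). To our knowledge, its use to obstruct large resolvent steps of fresh clients is new.

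## Appendix B Missing Proofs

### B.1 Facts Used in the Proofs

**Fact 1** (Bauschke and Combettes, 2017, Chapters 20–25). Let $M$ be maximal monotone and $\lambda>0$.

- The resolvent $(I+\lambda M)^{-1}$ is everywhere defined and nonexpansive.
- We have $g=M^\lambda(p)$ if and only if $g\in M(p-\lambda g)$. Consequently, $(M^\lambda)^{\lambda'}=M^{\lambda+\lambda'}$.
- We have $\langle M^\lambda p-M^\lambda p',p-p'\rangle\ge\lambda\|M^\lambda p-M^\lambda p'\|^2$. Conversely, every everywhere defined map with this property is the Yosida approximation, with parameter $\lambda$, of a maximal monotone operator.
- Maximal monotonicity is preserved by adding an everywhere defined continuous monotone map. It is also preserved by exchanging input and output on a subspace (the partial inverse).

**Fact 2 (Resolvent identity).** If $v=(I+kM)^{-1}w$, then
$$v=\big(I+\tfrac krM\big)^{-1}\big(\tfrac1rw+(1-\tfrac1r)v\big).$$
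Both equations say that $(w-v)/k\in M(v)$.

### B.2 Proof of Theorem 1

Give pairs $(y,g)$ of a vector and a family the squared norm $\|y\|^2+\|g\|^2$. The operator
$$\mathcal T(y,g)=\big(\bar g,\ (M_i^{-1}(g_i)-y)_i\big)$$
is the sum of a maximal monotone operator and a skew linear map, so it is maximal monotone. Its resolvent $\mathcal R_k=(I+k\mathcal T)^{-1}$ is characterized by
$$(y,g)=\mathcal R_k(x,h)\iff y+k\bar g=x\ \text{ and }\ g=G_k(y,h). \tag{2}$$

**Lemma 5 (Compression).** If $g'=G_{k/r}\big(y,\frac1rh+(1-\frac1r)g\big)$, then
$$\|G_k(y,h)-g'\|\le(r-1)\|g'-g\|.$$

*Proof.* Put $\tilde h=h+(r-1)(g-g')$. By Fact 1,
$$g'_i\in M_i\Big(y+\frac{h_i+(r-1)g_i-rg_i'}k\Big)=M_i\Big(y+\frac{\tilde h_i-g_i'}k\Big).$$
Thus $g'=G_k(y,\tilde h)$. The map $G_k(y,\cdot)$ is nonexpansive because $M_i^{1/k}$ is $k$-Lipschitz. ∎

**Lemma 6 (Contraction).** Fix the inputs of Algorithm 1, and let
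$$v_*=(y_*,g_*)=\mathcal R_k(z+k\bar g_0,h),\qquad e_0=\|(y_0,g_0)-v_*\|.$$
For every $j\ge0$, the output $y$ satisfies $\mathbb E\|(y,G_k(y,h))-v_*\|^2\le\theta^2e_0^2$.

*Proof.* We use induction on $j$.

*The case $j=0$.* Let $D_s=\|(y_s,G_k(y_s,h))-v_*\|^2$. By (2), $z=y_*+k(\bar g_*-\bar g_0)$. The search direction $F_s=y_s-z+k\hat\Delta_s$ is therefore the cohort average of
$$(y_s-y_*)+k\big(G_k(y_s,h)_i-g_{*,i}\big)+k\big(g_{*,i}-g_{0,i}-\bar g_*+\bar g_0\big).$$
The last term has mean zero. Conditionally on $y_s$, Fact 1 and Jensen's inequality give
$$\mathbb E\langle F_s,y_s-y_*\rangle\ge D_s,\qquad \mathbb E\|F_s\|^2\le3\max\{k,1\}^2(D_s+e_0^2).$$
By the choice of $\gamma$,
$$\mathbb E\|y_{s+1}-y_*\|^2\le\mathbb E\|y_s-y_*\|^2-\gamma\,\mathbb ED_s+\tfrac12\gamma\theta^2e_0^2 .$$
Summing yields $\frac1S\sum_{s<S}\mathbb ED_s\le e_0^2/(\gamma S)+\theta^2e_0^2/2\le\theta^2e_0^2$.

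*The case $j\ge1$.* Write $v_s=(y_s,g_s)$, $e_s=(\mathbb E\|v_s-v_*\|^2)^{1/2}$ and $w=(z+k\bar g_0,h)$. The target of the $s$-th recursive invocation is $u_s=\mathcal R_{k/r}(w_s)$, where
$$w_s=\big(z_s+\tfrac kr\bar g_s,\ h_s\big)=\tfrac1rw+\big(1-\tfrac1r\big)v_s-\tfrac kr\big(\hat\Delta_s-\bar g_s+\bar g_0,\ 0\big).$$

Let $\beta=1/(128r^2)$. The estimate $\hat\Delta_s$ uses at least $(k/\beta)^2$ independent clients, so its root mean square error is at most $\beta(e_s+e_0)/k$. Fact 2 and nonexpansiveness give
$$U_s:=(\mathbb E\|u_s-v_*\|^2)^{1/2}\le\big(1-\tfrac1r\big)e_s+\tfrac\beta r(e_s+e_0).$$

Apply the induction hypothesis conditionally on the inputs of the recursive invocation. It bounds the root mean square of $v_{s+1}-u_s$ by $\theta(e_s+U_s)$. Hence
$$e_{s+1}\le(1+\theta)U_s+\theta e_s\le\big(1-\tfrac1{2r}\big)e_s+\tfrac{2\beta}r(e_s+e_0).$$
Since $8\beta\le1$, induction on $s$ gives $e_s\le e_0$. Substituting this back gives
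$$e_s\le\big(\exp(-s/(2r))+8\beta\big)e_0 .$$
Thus $e_{\ell-1}$ and $e_\ell$ are at most $e_0/(8r^2)$. By Lemma 5, the root mean square error of $(y_\ell,G_k(y_\ell,h))$ is at most
$$e_\ell+(r-1)(e_\ell+e_{\ell-1})\le\frac{e_0}{4r}=\theta e_0 .\qquad∎$$

*Accuracy of the full method.* Consider a stage that starts from $x$, with $M_i=\eta A_i$, $k\eta\mu=16$ and $k\ge16$. Put
$$w=(x,0),\qquad v=(y,g)=\mathcal R_k(w),\qquad v^\circ=\big(x_\star,(\eta A_i(x_\star))_i\big).$$
Then $D:=\|w-v^\circ\|$ satisfies $D^2\le\|x-x_\star\|^2+\eta^2\sigma^2$.

Let $p_i=y-g_i/k$, so that $g_i=\eta A_i(p_i)$. Using (2), $\bar A(x_\star)=0$ and Assumption 1, we get
$$\frac{D^2}4\ge\langle w-v,v-v^\circ\rangle=\frac{k\eta}n\sum_i\langle A_i(p_i)-A_i(x_\star),p_i-x_\star\rangle\ge16\|p-x_\star\|^2 .$$
The inner product is nonnegative, so $\|g\|\le\|w-v\|\le D$. It follows that $\|y-x_\star\|\le D/8+D/16$.

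Lemma 6 adds at most $\theta D\le D/256$ in root mean square, so the total is at most $D/4$. Therefore
$$\mathbb E\|x_t-x_\star\|^2\le\frac1{16}\mathbb E\|x_{t-1}-x_\star\|^2+4^{-t-1}\frac{\sigma^2}{\mu^2}.$$
The zero of $A_i$ lies within $\|A_i(x_\star)\|/\mu$ of $x_\star$, so $\mathbb E\|x_0-x_\star\|^2\le\sigma^2/\mu^2$. By induction, $\mathbb E\|x_t-x_\star\|^2\le4^{-t}\sigma^2/\mu^2$. At the last stage this is at most $\varepsilon$.

*Length of stay.* A client makes at most $\ell-1$ calls for each of at most $J$ levels, and at most one further call at level $0$. A call at scale $k'$ has stepsize $\eta/k'$, and all scales lie between $k_tr^{-J}$ and $k_t$. This proves the claims on $K$ and on growth.

*Number of cohorts.* At recursion depth $a$ there are $\ell^a$ invocations, each of scale $kr^{-a}$. Since $\ell/r^2\le1/2$, the number of cohorts used by $\mathrm{Ladder}_j$ at scale $k$ is
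$$O_r\Big(\sum_{a<j}\ell^a\Big(1+\frac{k^2}{r^{2a}C}\Big)+\ell^j\Big(1+\frac{k^2}{r^{2j}}\Big)\Big)=O_r\Big(\frac{k^2}{r^{(1-\delta)j}}+\ell^j+\frac{k^2}C\Big). \tag{3}$$
For $j=J_t$ and $k=k_t$, we have $\ell^j\le\ell k^{1+\delta}$. If $J_t<J$, then $r^j\ge k$, so the first term is also at most $k^{1+\delta}$. Each stage therefore uses
$$O_r\big(k_t^2\rho^{-(1-\delta)}+k_t^{1+\delta}+k_t^2/C\big)$$
cohorts. The $k_t$ double from stage to stage and satisfy $k_t^2\le256N$. Summing proves the theorem. ∎

### B.3 Proof of Theorem 2

By Fact 1, $A_i=\tilde A_i^{1/L}$ for some maximal monotone $\tilde A_i$. Set
$$k=\sqrt{3\kappa},\qquad \eta=k/L,\qquad M_i=\eta\tilde A_i,\qquad J=\lceil\log_rk\rceil .$$
Then $G_k(y,0)_i=\eta A_i(y)$. For $k'\le k$, evaluating $G_{k'}$ takes one call to $A_i$, with stepsize $\eta/k'-1/L\ge0$. Define
$$V(y)=(y,G_k(y,0)),\qquad \Phi(y)=\|V(y)-V(x_\star)\|^2 .$$

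A stage starts from $x$ and sets $g_0=G_k(x,0)$. It computes the average $\hat g$ of $g_0$ over at least $B\ge6\kappa$ fresh clients, and returns
$$x^+=\mathrm{Ladder}_J(k,x-k\hat g,0,x,g_0).$$
By (2), the target of this invocation is $V(y_*)$, where
$$y_*+\tfrac3\mu\bar A(y_*)=x':=x-k(\hat g-\bar g_0).$$
Since $B\ge2k^2$ and $k\eta=3/\mu$,
$$\mathbb E\|x'-x_\star\|^2\le\|x-x_\star\|^2+\frac{k^2}B\|g_0\|^2\le\Phi(x)+\frac{18\sigma^2}{\mu^2B}=:D^2 .$$

Strong monotonicity and cocoercivity give
$$\frac{\|x'-x_\star\|^2}4\ge\frac3\mu\langle\bar A(y_*),y_*-x_\star\rangle\ge\max\big\{3\|y_*-x_\star\|^2,\ \|G_k(y_*,0)-G_k(x_\star,0)\|^2\big\}.$$
Thus $\mathbb E\Phi(y_*)\le D^2/3$. By Lemma 6,
$$(\mathbb E\Phi(x^+))^{1/2}\le D/\sqrt3+\theta\big(D+D/\sqrt3\big)\le0.6D .$$

Run $t_0=\lceil\ln(e+8\kappa R_0^2/\varepsilon)\rceil$ stages, with $B_t=6\kappa+54\cdot2^{t-t_0}N$. Since $\Phi(x_0)\le4\kappa R_0^2$, the final mean squared error is at most
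$$0.36^{t_0}\cdot4\kappa R_0^2+\frac\varepsilon3\sum_{a\ge0}0.36^{a+1}2^a\le\varepsilon .$$
The number of cohorts follows from (3) and $\sum_tB_t=O(\kappa t_0+N)$. Each client makes at most $\ell J+2$ calls. ∎

### B.4 Proof of Theorem 3

We prove (a)–(c) with one construction. It suffices to treat one pair $(\mu,\sigma)$, because rescaling inputs and outputs gives every other pair and preserves growth.

**Step 1: one client's operator.** Let $\mathbb R^d=X_+\oplus X_-\oplus U$, where each *block* has dimension $d_0$. Write $X=X_+\oplus X_-$.

Take an ordered list $a_1,\dots,a_{q+m}$ of orthogonal vectors, called *links*. There are $q$ *public* links. They have norm $1$ and lie alternately in $X_+$ and $X_-$. There are $m$ *private* links, which have norm $\alpha$ and lie in $U$. The sign $\varsigma_k$ of a link is $-1$ if it lies in $X_-$ and $+1$ otherwise.

The parameters are as follows. In each case, $q$ is the least integer with $q\ge2HTK$.

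| Part | Order of links | $m$ | $\alpha^2$ | $H$ |
|---|---|---|---|---|
| (a) | all private links first | $K$ | $1/(4\rho)$ | $1$ |
| (b) | all private links first | $K$ | $1/(100\rho K)$ | $\lceil\log_2(320q)\rceil$ |
| (c) | private, public, private, public, … | $q$ | $1/4$ | $1$ |

In (a) and (c), define a matrix $Q$ by
$$(Q\pi)_k=\tfrac32\pi_k+2\sum_{j<k}\pi_j .$$
In (b), put $\omega=1/(50m)$ and define
$$(Q\pi)_k=\omega\pi_k+\sum_j\pi_j-2O_k,\qquad O_k:=\sum_{j>k,\ \varsigma_j\ne\varsigma_k}\pi_j .$$
The corresponding quadratic forms $\pi^\top Q\pi$ are
$$\tfrac12\sum_k\pi_k^2+\Big(\sum_k\pi_k\Big)^2\quad\text{and}\quad\omega\sum_k\pi_k^2+\Big(\sum_{\varsigma_k=1}\pi_k\Big)^2+\Big(\sum_{\varsigma_k=-1}\pi_k\Big)^2 .$$
Both are positive definite. Hence, given offsets $c_k$ and a point $w$, the linear complementarity problem
$$\pi_k\ge0,\qquad s_k:=\langle a_k,w\rangle+(Q\pi)_k-c_k\ge0,\qquad\pi_ks_k=0 \tag{4}$$
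has a unique solution $\pi(w)$. Comparing (4) at two points gives
$$\Big\langle-\sum_k(\pi_k-\pi_k')a_k,\ w-w'\Big\rangle\ge(\pi-\pi')^\top Q(\pi-\pi').$$
So $\pi(w)$ is Lipschitz and $w\mapsto-\sum_k\pi_k(w)a_k$ is monotone.

Let $\mathcal B$ be the set of $w$ that have norm at most $R$ in each block and satisfy $\langle a_k,w\rangle\ge-1$ for all $k$. Write $\mathcal N_{\mathcal B}$ for its normal cone, and put
$$P(w)=-\sum_k\pi_k(w)a_k+\mathcal N_{\mathcal B}(w).$$
Let $M$ be the partial inverse of $P$ on $U$:
$$v\in P(w)\iff v_X+w_U\in M(w_X+v_U).$$
By Fact 1, $M$ is maximal monotone.

**Step 2: offsets, population and solution.** Set $\mu=1/(8q)$. Let $x^\circ$ be the combination of the public links in which the $j$-th has coefficient $2-j/q$. Put $\pi_k^\circ=\mu\langle a_k,x^\circ\rangle$. For public $k$, define
$$c_k=\langle a_k,x^\circ\rangle+(Q\pi^\circ)_k .$$

The public entries of $\pi^\circ$ decrease and are at most $1/(4q)$. Thus $|(Q\pi^\circ)_k|\le1/2$ for all $k$, and public offsets are below $3$. From a public link $k$ to the next public link, $Q\pi^\circ$ increases by at most $2\pi_k^\circ\le1/(2q)$. In (b), this holds because $O_k-O_{k+1}$ is an alternating sum of decreasing terms. Consecutive public offsets therefore decrease by at least $1/(2q)$.

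In (a) and (b), give private link $k$ the offset $4-(k-1)/m$. In (c), give it the offset of the next link plus $1/(4q)$. In all cases,
$$c_k\le4,\qquad c_k-c_l\ge\frac1{4q}\quad(k<l). \tag{5}$$
In (a) and (b), we also have $c_k-c_l\ge1/m$ when $k$ is private and $l>k$.

Let $h^\circ=5\alpha^{-2}\sum_{k\text{ private}}a_k$ and $R=1+\|x^\circ+h^\circ\|$. Then $\pi^\circ$ solves (4) at $x^\circ+h^\circ\in\mathcal B$, so
$$g^\circ:=h^\circ-\mu x^\circ\in M(x^\circ),\qquad\|g^\circ\|^2\le\sigma^2:=26m/\alpha^2 .$$

Take $n=8(TC)^2$ clients, arranged in pairs. They share the public links, which are chosen as uniformly random frames in $X_+$ and $X_-$. Each pair draws an independent uniformly random frame of private links, and its two clients use opposite signs of that frame. Thus the vectors $h_i^\circ$ average to zero. Define
$$A_i=\mu I+M_i^\tau,\qquad\tau=\mu/(7\sigma^2).$$
These operators are Lipschitz and $\mu$-strongly monotone.

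Let $g_i=M_i^\tau(x_\star)\in M_i(x_\star-\tau g_i)$, so that $\bar g=-\mu x_\star$. Averaging the monotonicity inequalities of the $M_i$ gives
$$\mu\|x_\star-x^\circ\|^2\le\tau\langle g^\circ-g,g\rangle\le\tau\sigma^2/4 .$$
Consequently $\|g\|\le\|g^\circ\|\le\sigma$ and $\|x_\star-x^\circ\|\le1/5$. Since $A_i(x_\star)=g_i-\bar g$, Assumption 2 holds for every realization.

**Step 3: what one call reveals.** A call to $A_i$ at $p_0$ with stepsize $\lambda_0$ is determined by $M_i^\lambda(p)$, where
$$p=\frac{p_0}{1+\mu\lambda_0},\qquad\lambda=\tau+\frac{\lambda_0}{1+\mu\lambda_0}.$$
For $\lambda_0=\infty$, read $p=0$ and $\lambda=\tau+1/\mu$. This change of stepsize preserves growth $\rho$, so we work with $(p,\lambda)$ from now on.

By the definition of the partial inverse,
$$M^\lambda(p)=(p_X-w_X)/\lambda+w_U,$$
where $w$ is the unique point that satisfies, in each block $b$,
$$w_b=\operatorname{Proj}_{\mathcal B_b}\Big(\tilde p_b+t_b\sum_{a_k\in b}\pi_k(w)a_k\Big). \tag{6}$$
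Here $\mathcal B_b$ is the factor of $\mathcal B$ in block $b$. We have $(\tilde p_b,t_b)=(p_b,\lambda)$ on $X_\pm$, and $(\tilde p_b,t_b)=(p_b/\lambda,1/\lambda)$ on $U$.

Let $\iota=1/(16q)$. Say that $p$ *misses* a link $a_k$ in block $b$ if
$$|\langle a_k,p\rangle|\le\iota\|p_b^\perp\|/R,$$
where $p_b^\perp$ is the part of $p_b$ orthogonal to all links. Call link $k$ *active* if $\pi_k(w)>0$.

The optimality condition for (6) is
$$(1+\nu_b)w_b=\tilde p_b+\sum_{a_k\in b}(t_b\pi_k+\zeta_k)a_k,\qquad\nu_b,\zeta_k\ge0,$$
with $\zeta_k=0$ unless $\langle a_k,w\rangle=-1$. It implies $\|\tilde p_b^\perp\|\le(1+\nu_b)R$. A missed link therefore has $\langle a_k,w\rangle\ge-\iota>-1$. Hence $\zeta_k=0$, and
$$-\iota\le\langle a_k,w\rangle\le\iota+\lambda_k\pi_k,\qquad\lambda_k:=\begin{cases}\lambda&k\text{ public},\\ \alpha^2/\lambda&k\text{ private}.\end{cases}$$
In particular, **deleting missed inactive links does not change the answer**. The same $w$ solves (4) and (6) without those links, and the solution is unique.

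If $k<l$ are missed and $l$ is active, then $s_k\ge0=s_l$. Together with (5), this yields
$$\lambda_k\pi_k\ge(Q\pi)_l-(Q\pi)_k+\tfrac12(c_k-c_l). \tag{7}$$

**Lemma 7.** Declare a final segment of the private links and a final segment of the public links *hidden*. Suppose that $p$ misses all of them.

1. In (a) and (b), if $\lambda\ge1/(2\rho)$ and some private link is hidden, then the only hidden link that can be active is the first hidden private link.
2. In (a) and (b), if $\lambda\le1/2$, then no hidden public link beyond the first $H$ is active.
3. In (c), if the hidden links form a final segment of the whole list, then only the first two can be active.

*Proof.* In (a) and (c), $(Q\pi)_l-(Q\pi)_k\ge\pi_k/2$ for $k<l$. By (7), a missed link with $\lambda_k\le1/2$ is followed by no missed active link. This proves claims 1 and 2 in (a). It also proves claim 3, since $\min\{\lambda,1/(4\lambda)\}\le1/2$.

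In (b), let $\Sigma=\sum_k\pi_k$. By (4), (5) and $w\in\mathcal B$,
$$\Sigma^2/2\le\pi^\top Q\pi=\sum_k\pi_k(c_k-\langle a_k,w\rangle)\le5\Sigma .$$
Thus $\Sigma\le10$. Inequality (7) gives
$$(\lambda_k+\omega)\pi_k\ge2(O_k-O_l)+\tfrac12(c_k-c_l). \tag{8}$$

For claim 1, let $k$ be the first hidden private link, so that $\lambda_k\le\omega$. Suppose that another hidden link is active, and let $l$ be the last such link. If $l$ is public, then $O_l=0$. If $l$ is private, then $O_l=O_k$. In both cases (8) gives $20\omega\ge1/(2m)$, which is false.

For claim 2, suppose that the last active link $l$ is the $u$-th hidden public link, with $u\ge2$. Then $O_l=0$. For each hidden public $k<l$, we have $\lambda_k+\omega\le1$, so (8) gives
$$\pi_k\ge2\pi_{k+1}+1/(8q).$$
Therefore $10\ge2^{u-2}/(8q)$, and $u\le H$. ∎

**Step 4: what all calls reveal.** With probability at least $7/8$, the $TC$ sampled clients belong to distinct pairs. Condition on such a sample, so that their private frames are independent.

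We define an ideal run in which all links start hidden. In each round, after the queries have been chosen, we release links as follows.

- In (a) and (b), release the next $H$ public links. For each member, release its next private link if all its stepsizes so far, including the current one, are at least $1/(2\rho)$. Otherwise release all its private links.
- In (c), release the next public link and the next private link of every sampled client, including those in later cohorts.

The ideal run answers each call with the hidden links deleted.

Given the history of this run, the hidden links of each frame are uniformly distributed in the orthogonal complement of its released links. Let $p'$ be the component of a query in that complement. Each hidden link of the frame satisfies
$$\mathbb E\langle a_k,p\rangle^2\le\frac{\|p'\|^2}{d_0-q-m}.$$
The total squared projection of $p'$ on these links has mean at most $(q+m)\|p'\|^2/(d_0-q-m)$. By Markov's inequality, $p$ misses every hidden link with probability tending to $1$ as $d_0\to\infty$, uniformly in $p$.

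Choose $d_0$ so that, with probability at least $7/8$, each of the at most $TCK$ queries misses all of its client's links that were hidden when it was chosen. On this event, the real and ideal runs coincide, by induction over rounds:

- In (a) and (b), suppose that all stepsizes of a member have been at least $1/(2\rho)$. It has made fewer than $m=K$ earlier calls, so it still has a hidden private link. Lemma 7(1) applies.
- Otherwise, growth $\rho$ forces its current stepsize to be at most $1/2$. Lemma 7(2) applies.
- In (c), Lemma 7(3) applies.

In each case, all links that remain hidden are inactive, so deleting them does not change the answer.

At the end of the ideal run, at least $q-HTK\ge q/2$ public links are hidden. Their contribution to $x^\circ$ has squared norm at least $q/2$. Given the history, it is symmetric about zero. Thus $\|\hat x-x^\circ\|^2\ge q/2$ with probability at least $1/2$.

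In the real run, this event has probability at least $\frac78(\frac12-\frac18)\ge\frac14$. Since $\|x_\star-x^\circ\|\le1/5$, it implies $\|\hat x-x_\star\|^2\ge q/4$. Some fixed instance therefore has
$$\mathbb E\|\hat x-x_\star\|^2\ge\frac q{16}=\frac{\sigma^2}{\mu^2}\cdot\frac{\alpha^2}{26624\,qm}.$$
Substituting the parameters gives the bounds in (a), (b) and (c). In (b), we use $q=O(TK\log(2TK))$.

**Step 5: the instance in (b) is a min-max problem.** Take $\lambda=\tau$ in (6), and let $\varsigma_b$ be the sign of the links in block $b$. The convex function
$$\phi_b(v)=\max_{w\in\mathcal B_b}\big\{\langle v,w\rangle-\tfrac12\|w\|^2\big\}$$
has gradient $\operatorname{Proj}_{\mathcal B_b}$. Define
$$\Psi(p,\pi)=\sum_b\frac{\varsigma_b}{t_b}\,\phi_b\Big(\tilde p_b+t_b\sum_{a_k\in b}\pi_ka_k\Big)+\sum_k\varsigma_k\pi_k\Big(\tfrac12(Q\pi)_k-c_k\Big).$$

This function is convex in the $\pi_k$ of positive sign and concave in those of negative sign. The matrix $(\varsigma_kQ_{kj})$ is symmetric, so $\partial\Psi/\partial\pi_k=\varsigma_ks_k$ at the solution of (4) and (6). That solution is therefore a saddle point of $\Psi(p,\cdot)$ on $\pi\ge0$, and it depends continuously on $p$.

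Let $\psi(p)$ be the saddle value. If $(\pi_+,\pi_-)$ and $(\pi_+',\pi_-')$ are the saddle points at $p$ and $p'$, then
$$\Psi(p',\pi_+',\pi_-)-\Psi(p,\pi_+',\pi_-)\le\psi(p')-\psi(p)\le\Psi(p',\pi_+,\pi_-')-\Psi(p,\pi_+,\pi_-').$$
Hence $\psi$ is differentiable, with $\nabla\psi=(w_{X_+}-w_{X_-})/\tau+w_U$. Put
$$f(p)=\psi(p)+\Big(\frac1{2\tau}+\frac\mu2\Big)\big(\|p_{X_-}\|^2-\|p_{X_+}\|^2\big)+\frac\mu2\|p_U\|^2 .$$
Then $\mu I+M^\tau=(\nabla_{X_-\oplus U}f,\,-\nabla_{X_+}f)$. Strong monotonicity shows that $f$ is $\mu$-strongly convex on $X_-\oplus U$ and $\mu$-strongly concave on $X_+$.

**Part (d).** Take $d=1$ and $A_i(x)=\mu x-\sigma\xi_i$ with $\xi_i\in\{-1,1\}$, so that $x_\star=\sigma\bar\xi/\mu$. Let $u=1/(4\lceil\sqrt{TC}\rceil)$ and $n=2/u$. Choose $\bar\xi=\pm u$ with equal probability and label the clients at random.

If the labels are ignored, the method sees $TC$ independent signs of mean $\pm u$. The two laws have relative entropy at most $3u^2TC\le3/16$, so their total variation distance is below $1/3$. Replicating the population sufficiently many times before labeling makes the effect of the labels arbitrarily small. Any estimate then has error at least $\sigma u/\mu$ with probability at least $1/4$. ∎

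### B.5 Proof of Proposition 4

For cohort $t\ge1$, put $\nu=\mu t$ and initialize $h_i^0=0$. In round $j=1,\dots,K$, member $i$ solves
$$A_i(y_i)+\mu(t-1)(y_i-x_{t-1})+\tfrac{(j-1)\nu}2(y_i-z_{j-1})=h_i^{j-1}.$$
Set $z_j=\bar y$ and $h_i^j=h_i^{j-1}-j\nu(y_i-z_j)$, and finish with $x_t=z_K$. In this proof, averages and norms of families are taken over the cohort. Each round uses one call, and the stepsizes do not increase.

Translate so that $x_\star=0$. Define
$$a_i=A_i(0),\qquad b_i=a_i-\bar a,\qquad u=\frac{(t-1)x_{t-1}-\bar a/\mu}t,\qquad y_i^\perp=y_i-z_j .$$
The families $h^j$ and $b$ have mean zero. Averaging the strong monotonicity inequalities gives
$$\langle h^{j-1}-b,y^\perp\rangle\ge\tfrac{(j+1)\nu}2\|y^\perp\|^2+\tfrac{(j-1)\nu}2\langle z_j-z_{j-1},z_j\rangle+\nu\langle z_j-u,z_j\rangle .$$
The dual update gives
$$\|h^{j-1}-b\|^2-\|h^j-b\|^2=2j\nu\langle h^{j-1}-b,y^\perp\rangle-j^2\nu^2\|y^\perp\|^2 .$$

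Let $\Delta_j=\|z_j\|^2-\|u\|^2$. Using $2\langle v-v',v\rangle\ge\|v\|^2-\|v'\|^2$, we obtain
$$\|h^{j-1}-b\|^2-\|h^j-b\|^2\ge\tfrac{\nu^2}2\big(j(j+1)\Delta_j-(j-1)j\Delta_{j-1}\big).$$
Summing over $j$ yields
$$\|x_t\|^2\le\|u\|^2+\frac{2\|b\|^2}{\nu^2K(K+1)}.$$

The cohort is independent of $x_{t-1}$, and it satisfies $\mathbb E\bar a=0$, $\mathbb E\|\bar a\|^2\le\sigma^2/C$ and $\mathbb E\|b\|^2\le\sigma^2$. Therefore
$$t^2\,\mathbb E\|x_t\|^2\le(t-1)^2\,\mathbb E\|x_{t-1}\|^2+\frac{\sigma^2}{\mu^2}\Big(\frac1C+\frac2{K(K+1)}\Big).$$
Summing over $t=1,\dots,T$ completes the proof. ∎
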